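# Limits of preserving prior-informative groups with a convex penalty

Claude

*Autonomous unpublished manuscript*

The group ridge penalty of Li, Mei and Jiang, also known as the exclusive lasso, keeps every group of predictors known to be relevant and is meant to select variables inside these groups. We ask how well any fixed, nondegenerate convex penalty can do both, given $J\ge2$ such groups of at least two variables. In linear regression of fixed dimension, suppose that a penalty keeps the groups almost surely, and is consistent in estimation and variable selection whenever the prior information is correct. We prove that, among covariance matrices with no zero partial correlation, this can happen for at most one matrix up to scale. A construction shows that every positive definite matrix admits such a penalty.

We then consider groups of size $m$ and signals with nonzero entries $\pm1$, at most $s$ of them in one group and one in each other group. If $20J\le s\le m/4$, group ridge needs order $Js\log(m/s)$ observations to reach $L_1$ error $s/20$, for every design, generalized linear model and tuning rule. This order is attained in noiseless linear regression, where order $s\log(Jm/s)$ suffices for lasso. For exact recovery with unrestricted magnitudes, the same lower bound holds for all symmetric convex penalties that drop a group only when its score vanishes.

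Keywords and phrases: Exclusive lasso, Group ridge, Lower bound, Null space property, Selection consistency.

## 1. INTRODUCTION

Earlier studies often establish that a group of predictors matters without revealing which of its members do. A gene, for instance, may be a confirmed risk factor while its causal variants are unknown. Lasso, group lasso [17] and group bridge [5] can all discard such a group. Li, Mei and Jiang [7] therefore penalized each prior-informative group by its squared $L_1$ norm, which they called group ridge, and combined it with group bridge on the other groups. For a fixed number of predictors and correct prior information, they proved that this prior group bridge estimator is $\sqrt n$-consistent and selects the right groups.

Two improvements of that theory are natural. One is consistent selection of the variables inside a prior-informative group, which is the purpose of the $L_1$ norm. The other is a high-dimensional guarantee with a sample size comparable to that of lasso. If group ridge cannot deliver them, one may hope that another convex penalty with the same retention property can.

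The same penalty appears in the literature as the elitist lasso [6] and the exclusive lasso [19]. Obozinski and Bach [9] derived it as a tightest convex relaxation, and Campbell and Allen [1] proved prediction consistency. Closest to our questions, Gregoratti, Mestre and Buelga [4] gave sufficient conditions for signed support recovery, including that the support be balanced across groups. A recent preprint [20] obtains support recovery after thresholding. Necessary conditions for selection at a given coefficient vector are known for lasso [18, 16] and for partly smooth penalties [15], and the best convex penalty for a given low-dimensional model is studied in [14]. We are not aware of a lower bound that follows from the retention property itself, or of a design-free separation between the sample sizes of group ridge and lasso.

We give both. First, in linear regression with at least two prior-informative groups, a convex penalty that keeps the groups and selects consistently must encode the covariance matrix of the predictors, provided no partial correlation is zero. Its gradients along the coordinate axes are multiples of the columns of that matrix. Such a penalty exists for each matrix, but none works on an open set of matrices, as lasso does.

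Second, the sample size needed by group ridge adds up over the prior-informative groups, even if only one of them has more than one relevant variable. With $k$ nonzero coefficients of equal magnitude and a small multiple of $k$ groups, each of size $m\ge4k$, it needs order $k^2\log(m/k)$ observations on the best design. Order $k\log m$ suffices for lasso in the noiseless linear model.

Section 2 defines two forms of group preservation. Section 3 treats selection consistency, and Section 4 treats sample size. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2. GROUP-PRESERVING PENALTIES

### 2.1 Group ridge

Consider the model $Y=X\beta+\varepsilon$, where $X$ is a fixed $n\times d$ matrix and $\varepsilon\sim N(0,\sigma^2I)$ with $\sigma>0$. Let $A_1,\dots,A_J$ be disjoint prior-informative groups, and let $A_0$, possibly empty, collect the remaining variables. Throughout, $J\ge2$ and $|A_j|\ge2$ for $1\le j\le J$.

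A set of variables is *compatible* if it meets each of $A_1,\dots,A_J$, and a vector is compatible if its support is. Thus the prior information is correct exactly when $\beta$ is compatible. We write $E_T$ for the space of vectors supported in $T$, and $e_i$ for the $i$th coordinate vector.

By a *penalty* we mean a convex function $\Omega:\mathbb R^d\to\mathbb R$ that is nondegenerate, in the sense that it is not constant on any line through the origin. For $\lambda>0$, the estimator $\hat\beta$ minimizes

$$\tfrac12\|Y-Xb\|_2^2+\lambda\Omega(b).\tag{1}$$

When $A_0$ is empty, group ridge is the penalty $\Omega(b)=\sum_jc_j\|b_{A_j}\|_1^2$ with fixed weights $c_j>0$. Its subdifferential $\partial\Omega(b)$ consists of the vectors $g$ with

$$g_k=2c_j\|b_{A_j}\|_1z_k,\qquad k\in A_j,\tag{2}$$

where $|z_k|\le1$, and $z_k=\operatorname{sign}(b_k)$ if $b_k\ne0$.

Prior group bridge adds a nonconvex penalty on $A_0$. Once the coefficients in $A_0$ are fixed at their estimated values, the others solve a group ridge problem with an offset.

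### 2.2 Two forms of preservation

Let $\operatorname{prox}(y)$ minimize $\frac12\|y-b\|_2^2+\Omega(b)$. This is the estimator for an orthonormal design.

We say that $\Omega$ *preserves the groups almost surely* if $\operatorname{prox}(y)$ is compatible for Lebesgue almost every $y$. It *preserves the groups strictly* if, for every $y$ and $1\le j\le J$, $y_{A_j}\neq0$ implies $\operatorname{prox}(y)_{A_j}\ne0$. The second property implies the first, and neither is special to orthonormal designs.

**Theorem 1.** *(a) Let $X$ have rank $d$ and let $\lambda>0$. Then $\Omega$ preserves the groups almost surely if and only if the minimizer of (1) is compatible with probability one.*

*(b) $\Omega$ preserves the groups strictly if and only if, for $1\le j\le J$,*

$$b_{A_j}=0\ \text{ and }\ g\in\partial\Omega(b)\quad\Longrightarrow\quad g_{A_j}=0.\tag{3}$$

Condition (3) says that a group is dropped only when the score of the group vanishes at the estimate. This is the mechanism identified in [7, Section 2.2], and (2) shows that group ridge has it.

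## 3. SELECTION CONSISTENCY

### 3.1 Definition

In this section $d$ is fixed and $\Sigma_n=X^\top X/n$ converges to a positive definite matrix $\Sigma$. We call $\Omega$ *consistent for* $\Sigma$ if, along some such sequence of designs, every compatible $\beta$ admits tuning parameters $\lambda_n>0$ with

$$\hat\beta\to\beta\ \text{in probability},\qquad P(\operatorname{supp}\hat\beta=\operatorname{supp}\beta)\to1.$$

The tuning parameters may depend on the data and on $\beta$. Our negative results therefore cover BIC, cross-validation and oracle tuning. Lasso is consistent for every $\Sigma$ in a neighborhood of the identity [18], but it does not preserve the groups.

### 3.2 Almost sure preservation

Call $\Sigma$ *generic* if it has no zero partial correlation, that is, if

$$\Sigma_{kl\cdot T}=\Sigma_{kl}-\Sigma_{kT}\Sigma_{TT}^{-1}\Sigma_{Tl}\neq0$$

for every $T$, including $T=\emptyset$, and all $k,l\notin T$. The other positive definite matrices form a Lebesgue null set.

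**Theorem 2.** *Suppose that $\Omega$ preserves the groups almost surely and is consistent for a generic $\Sigma$. Then, for each $i$ and almost every $t\in\mathbb R$, $\Omega$ is differentiable at $te_i$ and $\nabla\Omega(te_i)$ is a multiple of $\Sigma e_i$. Consequently:*

*(a) every generic matrix for which $\Omega$ is consistent is a scalar multiple of $\Sigma$;*

*(b) $\Omega$ is not invariant under changing the sign of any one coordinate.*

No separability, symmetry or smoothness is assumed. By part (b), a group-preserving penalty that depends only on $|b_1|,\dots,|b_d|$ is inconsistent for every generic covariance matrix.

Part (a) cannot be improved. Given $\Sigma$, let $\|b\|_\Sigma^2=b^\top\Sigma b$, let $\Pi_T$ be the projection onto $E_T$ in this norm, and let $c$ be the smallest eigenvalue of $\Sigma$. Define

$$D_T(b)=\|b-\Pi_Tb\|_\Sigma,\qquad w_T(b)=\prod_{k\in T}\big\{c(\Pi_Tb)_k^2-D_T(b)^2\big\}_+^3,$$

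and

$$\Omega_\Sigma(b)=\sum_{T\text{ compatible}}w_T(b)D_T(b)+C\,(1+\|b\|_\Sigma^2)^{3d+1}.\tag{4}$$

The sum places a kink along each compatible model and along no other model. The last term restores convexity.

**Theorem 3.** *For every positive definite $\Sigma$ and all sufficiently large $C$, the function $\Omega_\Sigma$ is a penalty, preserves the groups almost surely, and is consistent for $\Sigma$. One may take $\lambda_n=n^{3/4}$ and any design sequence with limit $\Sigma$.*

The penalty (4) establishes sharpness and is not proposed for computation.

### 3.3 Strict preservation

For strictly preserving penalties, even knowledge of $\Sigma$ does not help, and failure occurs already for very sparse signals.

**Theorem 4.** *Suppose that $\Omega$ preserves the groups strictly, and that $\Sigma_{il}\ne0$ for some $l\in A_j$ and $i\notin A_j$, where $1\le j\le J$. Then there are $\delta>0$ and a vector $\beta$, with exactly one nonzero entry in each prior-informative group and at most one in $A_0$, such that*

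$$\limsup_{n\to\infty}P\big(\text{for some }\lambda>0,\ \operatorname{supp}\hat\beta=\operatorname{supp}\beta\text{ and }\|\hat\beta-\beta\|_2\le\delta\big)\le\tfrac12.\tag{5}$$

*Conversely, if $A_0$ is empty and $\Sigma$ is block diagonal over the groups, with blocks sufficiently close to the identity, then group ridge is consistent for $\Sigma$.*

The converse shows that Theorem 2 needs a genericity assumption. The first part, applied to the prior-informative variables alone, covers prior group bridge. If two prior-informative groups are correlated, its group selection consistency cannot be upgraded to variable selection consistency for all compatible $\beta$.

For group ridge, the imbalance that causes failure can be mild. Take the linear simulation model of [7] with 36 variables, $\Sigma_{kl}=0.9^{|k-l|}$, complete prior information and $c_j=|A_j|^{1/2}$. Move the two nonzero coefficients of the third group from positions 13 and 14 to positions 19 and 20, and let $S$ be the resulting support.

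By (2), every subgradient at $\beta$ has $g_{10}=12$, $g_{19}\approx5.09$ and $|g_{13}|\le g_{19}$. A subgradient in $\Sigma E_S$ would have $g_{13}\approx0.615g_{10}+0.293g_{19}\approx8.9$. There is thus no such subgradient, and Lemma 8 in the Appendix gives (5).

## 4. SAMPLE SIZE

### 4.1 Accessible coefficients

From now on $A_0$ is empty, $|A_j|=m$ and $d=Jm$. The design is arbitrary. Following the terminology used for lasso models in [13, 12], call $b$ *accessible* if

$$\Omega(b)\le\Omega(b+h)\qquad\text{for all }h\in\ker X.$$

Equivalently, $\partial\Omega(b)$ meets the row space of $X$.

Every minimizer of $L(Xb)+\lambda\Omega(b)$ is accessible, whatever the loss $L$, the response and $\lambda>0$. This includes generalized linear models with an intercept or offset. The accessible set is closed. If $\beta$ is not accessible, the estimation error is therefore bounded away from zero over all possible responses.

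We say that $\Omega$ *recovers* $\beta$ if $\Omega(\beta)<\Omega(\beta+h)$ for all nonzero $h\in\ker X$. For lasso and group ridge, the minimizers of (1) then converge to $\beta$ as $\lambda\to0$ and $\|\varepsilon\|_2^2/\lambda\to0$.

For $1\le s\le m/2$, let $\mathcal B_s$ be the set of compatible vectors with at most $s$ nonzero entries in one group and exactly one in each other group.

A matrix $W$ has the *null space property* of order $s$ if

$$\|h_S\|_1<\|h_{S^c}\|_1\qquad\text{for all nonzero }h\in\ker W\text{ and }|S|\le s.$$

It has the *weak* null space property if this holds with $\le$. We use two standard facts [3, Chapters 4 and 9]. The $L_1$ norm recovers all $s$-sparse vectors exactly when the null space property of order $s$ holds. Also, for an absolute constant $C_0$, some matrix with $m$ columns and at most $C_0s\log(em/s)$ rows has this property. Hence, on a suitable design, lasso recovers all of $\mathcal B_s$ from at most

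$$C_0k\log(ed/k)\ \text{ observations},\qquad k=s+J-1.\tag{6}$$

### 4.2 Optimality of group ridge

Let $H_j$ be the orthogonal projection onto the span of the columns outside $A_j$. Then $W_j=(I-H_j)X_{A_j}$ is the design of group $j$ after adjusting for all other variables. Call $\Omega$ *symmetric* if it is invariant under sign changes of coordinates and under permutations within each group.

**Theorem 5.** *Suppose that $\Omega$ preserves the groups strictly and that every vector in $\mathcal B_s$ is accessible.*

*(a) Each $W_j$ has rank at least $s$, and $n\ge Js$. If every set of at most $n$ columns of $X$ is linearly independent, then $n\ge(J-1)m+s$.*

*(b) If $\Omega$ is symmetric, then each $W_j$ has the weak null space property of order $s$. If also $s\ge2$, then*

$$n\ge\frac1{13}\,Js\log\frac m{2s}.\tag{7}$$

*Conversely, if each $W_j$ has the null space property of order $s$, then group ridge recovers every vector with at most $s$ nonzero entries in each group.*

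Up to the difference between a weak and a strict inequality, group ridge thus succeeds on every design on which any symmetric, strictly preserving penalty does. However, every member of this class must estimate each group as if the other groups were not sparse. Under a design with a joint density, part (a) almost surely requires more than $d-m$ observations, even with one relevant variable per group.

**Corollary 6.** *Let $2\le s\le m/2$. The smallest $n$ for which some design and some symmetric, strictly preserving penalty recover all of $\mathcal B_s$ is of order $Js\log(em/s)$, with absolute constants. Group ridge attains this order.*

### 4.3 Coefficients of equal magnitude

Theorem 5 uses groups of arbitrarily unequal strength and does not quantify the error. For group ridge, neither limitation is necessary.

**Theorem 7.** *Let $20J\le s\le m/2$. Let $\Omega$ be group ridge with any positive weights, and let $X$ be any $n\times d$ matrix.*

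*(a) If (7) fails, then some $\beta\in\mathcal B_s\cap\{0,\pm1\}^d$ satisfies $\|b-\beta\|_1>s/20$ for every accessible $b$.*

*(b) Fix sets $S_i\subset A_i$ of size $s$ and indices $k_i\in A_i$. Draw $j$ uniformly from $\{1,\dots,J\}$. Let $\beta$ have independent uniform signs on $S_j$, the value $1$ at $k_i$ for $i\ne j$, and zeros elsewhere. Then*

$$P\big(\|b-\beta\|_1\le s/20\text{ for some accessible }b\big)\le\frac{20n}{Js}+2^{-s/20}.$$

In both parts $s/20\ge\|\beta\|_1/21$, so the error is a fixed fraction of the signal. Part (b) shows that this failure is typical when $n$ is small compared with $Js$ and $s$ is large. Because offsets are allowed, the theorem also applies to the prior-informative coefficients of prior group bridge, in any generalized linear model.

For $m\ge4s$, part (a) matches the upper bound in Corollary 6. Taking $J=\lfloor s/20\rfloor$ gives order $k^2\log(m/k)$ for group ridge, whereas (6) is of order $k\log m$.

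## 5. DISCUSSION

A kink in a penalty produces exact zeros. It also absorbs the bias that shrinkage of one group passes to correlated variables in another. Preserving a group removes the kink at the point where that group vanishes, and a weak group then has little protection against this bias. The results above quantify the consequences.

Theorems 2, 4 and 5 concern a single penalty that must serve signals whose groups differ arbitrarily in strength. This restriction is needed. Let $\rho_\eta(t)=t^2/(2\eta)$ for $0\le t\le\eta$ and $\rho_\eta(t)=t-\eta/2$ for $t>\eta$. The penalty $\sum_j\rho_\eta(\|b_{A_j}\|_1)$ satisfies (3). It agrees with lasso, up to a constant, wherever all group norms exceed $\eta$. Any lasso solution in that region therefore also solves the new problem. Thus a second tuning parameter $\eta$, decreasing with the noise, avoids the obstruction. By Theorem 7, a change of $\lambda$ or of the fixed weights of group ridge does not.

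The results of Section 3 are proved for linear regression only. In other generalized linear models the information matrix varies with $\beta$, and the analogue of Theorem 2 remains open. We also do not know whether Theorem 7 holds for relative $L_2$ error.

## APPENDIX

We use standard facts about finite convex functions [10, Sections 23–25]. They are differentiable almost everywhere. Their subdifferentials are nonempty, compact, convex, locally bounded and upper semicontinuous. They are also monotone: $(g-g')^\top(b-b')\ge0$ for $g\in\partial\Omega(b)$ and $g'\in\partial\Omega(b')$.

Write $\Omega_T$ for the restriction of $\Omega$ to $E_T$. If $\Omega_T$ is differentiable at $b$, then $g_T=\nabla\Omega_T(b)$ for every $g\in\partial\Omega(b)$.

### Proof of Theorem 1

We use Minty's parametrization [8]. For a positive definite $G$, define $\Phi_{G,\lambda}(b,g)=Gb+\lambda g$ on the graph of $\partial\Omega$. This map is onto $\mathbb R^d$, because $\frac12b^\top Gb-y^\top b+\lambda\Omega(b)$ has a minimizer for each $y$. If $(u,v)$ is the difference of two points of the graph, monotonicity gives

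$$\|G^{-1/2}(Gu+\lambda v)\|_2^2\ge u^\top Gu+\lambda^2v^\top G^{-1}v.$$

So $\Phi_{G,\lambda}$ is a bi-Lipschitz bijection.

Take $G=X^\top X$. The map $\Phi_{G,\lambda}\circ\Phi_{I,1}^{-1}$ sends the set of $y$ with incompatible $\operatorname{prox}(y)$ onto the set of values of $X^\top Y$ with incompatible $\hat\beta$. One set is null exactly when the other is. Since $X^\top Y$ has a positive density, (a) follows.

Part (b) holds because $b=\operatorname{prox}(y)$ if and only if $y-b\in\partial\Omega(b)$. □

### Proof of Theorem 2

We need two lemmas. The first adapts the usual irrepresentable-condition argument [18, 16, 15] to an arbitrary penalty and data-dependent tuning.

**Lemma 8.** *Let $\beta$ have support $S\neq\emptyset$.*

*(a) If $\partial\Omega(\beta)\cap\Sigma E_S=\emptyset$, then (5) holds for some $\delta>0$.*

*(b) Suppose that there is $r>0$ such that, for every $b\in E_S$ near $\beta$, the function $\Omega_S$ is differentiable at $b$ and*

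$$\partial\Omega(b)\supset g(b)+\{v\in E_{S^c}:\|v\|_2\le r\}\quad\text{for some }g(b)\in\Sigma E_S.$$

*Then, with $\lambda_n=n^{3/4}$, we have $\hat\beta\to\beta$ in probability and $P(\operatorname{supp}\hat\beta=S)\to1$.*

*Proof.* Put $Mv=v_{S^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}v_S$, and define $M_n$ in the same way from $\Sigma_n$. Then $\ker M=\Sigma E_S$, $\ker M_n=\Sigma_nE_S$ and $M_n\to M$.

(a) The compact convex set $M\partial\Omega(\beta)$ does not contain zero. By separation and upper semicontinuity, there are a vector $a$ and $\delta>0$ such that $a^\top M_ng>0$ whenever $n$ is large, $\|b-\beta\|_2\le\delta$ and $g\in\partial\Omega(b)$. The optimality condition for (1) is

$$X^\top\varepsilon-n\Sigma_n(\hat\beta-\beta)=\lambda g,\qquad g\in\partial\Omega(\hat\beta).$$

On the event in (5), it gives $a^\top M_nX^\top\varepsilon>0$. A centered normal variable is positive with probability at most $1/2$.

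(b) Let $\tilde\beta$ minimize (1) over $E_S$, and fix $g_0\in\partial\Omega(\beta)$. Optimality and monotonicity give

$$n(\tilde\beta-\beta)^\top\Sigma_n(\tilde\beta-\beta)\le(X^\top\varepsilon-\lambda_ng_0)^\top(\tilde\beta-\beta).$$

Hence $\tilde\beta-\beta=O_P(n^{-1/4})$.

Put $\tilde g=X^\top(Y-X\tilde\beta)/\lambda_n$. With probability tending to one, $\tilde\beta$ has support $S$ and $\tilde g_S=g(\tilde\beta)_S$. On that event,

$$\{\tilde g-g(\tilde\beta)\}_{S^c}=M_nX^\top\varepsilon/\lambda_n-(M_n-M)g(\tilde\beta)=o_P(1).$$

So, with probability tending to one, $\tilde g\in\partial\Omega(\tilde\beta)$ and $\tilde\beta$ is the unique minimizer of (1). □

**Lemma 9.** *Suppose that $\Omega$ preserves the groups almost surely, and that $T$ is nonempty and incompatible. Then $\dim\partial\Omega(b)<|T^c|$ for almost every $b\in E_T$.*

*Proof.* The closed set $Z=\{y:\operatorname{prox}(y)\in E_T\}$ is null. Let $N$ be the set of $x\in\mathbb R^T$ for which the section $\{y\in Z:y_T=x\}$ has positive $|T^c|$-dimensional measure. By Fubini's theorem, $N$ is null.

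Suppose that $\Omega_T$ is differentiable at $b$ and that $\dim\partial\Omega(b)\ge|T^c|$. The convex set $b+\partial\Omega(b)$ lies in the section over $x=b_T+\nabla\Omega_T(b)$, so $x\in N$. Moreover, $b$ is the image of $x$ under the proximal map of $\Omega_T$. That map is Lipschitz, so it sends $N$ to a null set. □

We now prove the theorem. Call a nonempty set $T$ *good* if $\partial\Omega(b)$ meets $\Sigma E_T$ for almost every $b\in E_T$. Compatible sets are good by Lemma 8(a). We show, by downward induction on $|T|$, that every nonempty incompatible $T$ is good and that $\Omega$ is differentiable at almost every point of $E_T$.

Fix such a set $T$. Then $|T^c|\ge2$, and $T\cup\{l\}$ is good for every $l\notin T$. By Lemma 9 and Fubini's theorem, almost every $b\in E_T$ has three properties:

1. $\Omega_T$ is differentiable at $b$.
2. The set $F=\partial\Omega(b)$ has dimension less than $|T^c|$.
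3. For each $l\notin T$ and almost every $t$, $\partial\Omega(b+te_l)$ meets $\Sigma E_{T\cup\{l\}}$.

Fix such a point. Let $t\to0$ in property 3, first from above and then from below. Passing to subsequences gives vectors $g^{l,+},g^{l,-}\in F\cap\Sigma E_{T\cup\{l\}}$. By monotonicity,

$$g^{l,-}_l\le g_l\le g^{l,+}_l\qquad\text{for all }g\in F.\tag{A.1}$$

The difference $\Delta^l=g^{l,+}-g^{l,-}$ lies in $\Sigma E_{T\cup\{l\}}$ and vanishes on $T$ by property 1. Its restriction to $T^c$ is therefore a multiple of the column $(\Sigma_{kl\cdot T})_{k\notin T}$.

Suppose that $F$ has more than one point. Then some coordinate $l\notin T$ varies on $F$, and $\Delta^l\ne0$ by (A.1). Since $\Sigma$ is generic, $\Delta^l_k\neq0$ for every $k\notin T$. Thus every coordinate in $T^c$ varies on $F$, and (A.1) gives $\Delta^k\ne0$ for all $k\notin T$. These vectors are nonzero multiples of the columns of a positive definite Schur complement. They are linearly independent, which contradicts property 2.

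Hence $F$ is a single point, and this point belongs to

$$\bigcap_{l\notin T}\Sigma E_{T\cup\{l\}}=\Sigma E_T.$$

This completes the induction. Singletons are incompatible because $J\ge2$, so the first assertion follows.

By nondegeneracy, $\nabla\Omega(te_i)\ne0$ on a set of $t$ of positive measure. If $\Omega$ is also consistent for a generic $\Sigma'$, it follows that $\Sigma'e_i=a_i\Sigma e_i$ for some scalars $a_i$. Symmetry gives $a_i\Sigma_{li}=a_l\Sigma_{li}$, so all the $a_i$ are equal. This proves (a).

If $\Omega$ were invariant under changing the sign of coordinate $l$, then $\nabla\Omega(te_i)_l=0$ for $i\ne l$. This would force $\Sigma_{li}=0$, which proves (b). □

### Proof of Theorem 3

*Convexity.* The seminorm $D_T$ has the form $\max_{u\in K_T}u^\top b$ for a compact set $K_T$. Since $w_T\ge0$,

$$w_T(b)D_T(b)=\max_{u\in K_T}w_T(b)\,u^\top b.$$

Each function in this maximum is twice continuously differentiable and homogeneous of degree $6|T|+1$. Its Hessian has norm at most $C'(1+\|b\|_\Sigma^2)^{3d}$, uniformly in $u$ and $T$.

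The Hessian of $(1+\|b\|_\Sigma^2)^{3d+1}$ is at least $2(1+\|b\|_\Sigma^2)^{3d}\Sigma$. For large $C$, the function $\Omega_\Sigma$ is thus a maximum of convex functions. It tends to infinity with $\|b\|_2$, so it is nondegenerate.

*Preservation.* If $b_k=0$ for some $k\in T$, then

$$c(\Pi_Tb)_k^2\le c\|\Pi_Tb-b\|_2^2\le D_T(b)^2,$$

so $w_T(b)=0$. Because $w_T$ is nonnegative and twice continuously differentiable, $w_TD_T$ is then differentiable at $b$ with zero gradient.

At an incompatible $b$, this applies to every term of the sum in (4). Hence $b+\nabla\Omega_\Sigma(b)$ agrees with a polynomial map on the incompatible vectors, which form a finite union of proper subspaces. Its image is null, and this image is the set of $y$ with incompatible $\operatorname{prox}(y)$.

*Consistency.* Let $b$ have compatible support $S$. Terms with $T\not\subset S$ have zero gradient at $b$.

For $T\subsetneq S$ we have $D_T(b)>0$. Near $b$, the term $w_TD_T$ is then a differentiable function of $(\Sigma b)_T$ and $\|b\|_\Sigma^2$, because

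$$(\Pi_Tb)_T=\Sigma_{TT}^{-1}(\Sigma b)_T,\qquad D_T(b)^2=\|b\|_\Sigma^2-\|\Pi_Tb\|_\Sigma^2.$$

Its gradient therefore lies in $\Sigma E_S$, as does that of the last term of (4). Let $g(b)\in\Sigma E_S$ be the sum of these gradients.

Including the term $T=S$, the directional derivative of $\Omega_\Sigma$ at $b$ in direction $h$ is

$$g(b)^\top h+w_S(b)D_S(h).$$

Here $w_S(b)=\prod_{k\in S}(cb_k^2)^3>0$. Also, $D_S$ vanishes on $E_S$, and $D_S(h)\ge\sqrt c\,\|h_{S^c}\|_2$. Lemma 8(b) applies with $r=\sqrt c\,w_S(\beta)/2$. □

### Proof of Theorem 4

Let $B$ be the union of the prior-informative groups that do not contain $i$, and put $U=B\cup\{i\}$. Choose $t\ne0$ at which $t\mapsto\Omega(te_i)$ has a nonzero derivative $\gamma$. Let $R$ contain exactly one index from each group in $B$, and consider

$$\beta=te_i+\eta\sum_{k\in R}e_k,\qquad\eta>0.$$

These vectors have the required form. Suppose that (5) fails for all of them and all $\delta>0$. By Lemma 8(a), each $\partial\Omega(\beta)$ then meets $\Sigma E_{R\cup\{i\}}$.

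Letting $\eta\to0$ gives $g\in\partial\Omega(te_i)\cap\Sigma E_{R\cup\{i\}}$. We have $g_i=\gamma$, and $g_B=0$ by (3). Thus $\gamma\Sigma_{UU}^{-1}e_i$ is supported in $R\cup\{i\}$.

Every group has at least two members, so there are two disjoint choices of $R$. Hence $\Sigma_{UU}^{-1}e_i$ is a multiple of $e_i$. This gives $\Sigma_{Bi}=0$, contradicting $\Sigma_{li}\neq0$.

For the converse, let $b$ have compatible support $S$, and put $g(b)=\Sigma_{\cdot S}\Sigma_{SS}^{-1}\nabla\Omega_S(b)$. If the blocks are close enough to the identity, then $|g(b)_k|\le c_j\|b_{A_j}\|_1$ for all $k\in A_j\setminus S$, whatever $b$. By (2), Lemma 8(b) applies. □

### Proofs of Theorem 5 and Corollary 6

Define the quotient seminorm

$$\|u\|_X=\min_{h\in\ker X}\ \max_j\|(u+h)_{A_j}\|_1.$$

The next lemma is a product version of the packing argument of Foucart, Pajor, Rauhut and Ullrich [2].

**Lemma 10.** *Let $2\le s\le m/2$. Suppose that $\|u\|_X\ge s/7$ for every $u\in\{0,\pm1\}^d$ with at most $s$ nonzero entries in each group and more than $s/2$ in some group. Then (7) holds.*

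*Proof.* Put $q=\lfloor s/2\rfloor\ge s/3$. By [2, Lemma 2.3], a set of size $m>q$ has a family of at least $(m/4q)^{q/2}$ subsets of size $q$ whose pairwise intersections have size less than $q/2$.

Choose one member of this family in each group, and form the indicator vector of their union. This gives at least $(m/2s)^{Js/6}$ vectors, each of seminorm at most $s/2$.

The difference of two distinct such vectors has at most $s$ nonzero entries in each group, and at least $q+1>s/2$ in some group. The vectors are therefore $s/7$-separated in $\mathbb R^d/\ker X$, which has dimension at most $n$. The open balls of radius $s/14$ around them are disjoint and lie in the ball of radius $8s/14$. Comparing volumes gives $(m/2s)^{Js/6}\le8^n$. Since $6\log8<13$, (7) follows. □

Let $u\ne0$ be supported in $A_j$ and have at most $s$ nonzero entries. It is a limit of vectors in $\mathcal B_s$, so it is accessible. Take $g\in\partial\Omega(u)$ in the row space of $X$. By (3), $g$ vanishes outside $A_j$. Since $\ker W_j=\{h_{A_j}:h\in\ker X\}$, we obtain

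$$g^\top h=0\qquad\text{for all }h\in\ker W_j,\tag{A.2}$$

where vectors indexed by $A_j$ are extended by zeros.

(a) Suppose that a nonzero $h\in\ker W_j$ has at most $s$ nonzero entries. Applying (A.2) at $u=th$ shows that every $t\neq0$ minimizes $t\mapsto\Omega(th)$. This contradicts nondegeneracy. So any $s$ columns of $W_j$ are linearly independent.

The matrix $(I-H_j)X$ equals $W_j$ on $A_j$ and zero elsewhere. The row spaces of the $W_j$ thus embed in that of $X$ with disjoint supports, and

$$n\ge\sum_j\operatorname{rank}W_j\ge Js.$$

Under the additional assumption, $s\le\operatorname{rank}W_j\le n-\min\{n,(J-1)m\}$. This gives $n\ge(J-1)m+s$.

(b) Let $h\in\ker W_j$ be nonzero, and let $S$ index its $s$ largest entries in absolute value. They are nonzero by the proof of (a). Put $u=-t\operatorname{sign}(h_S)\in E_S$, with $t>0$ so large that $\Omega(u)>\Omega(0)$. The vector $g$ in (A.2) is then nonzero.

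For $k\in S$ and $l\in A_j\setminus S$, moving the entry $u_k$ to position $l$, with either sign, leaves $\Omega$ unchanged. The subgradient inequality therefore gives

$$-g_k\operatorname{sign}(h_k)\ge\kappa,\qquad\text{where }\kappa=\max_{l\in A_j\setminus S}|g_l|.$$

Together with (A.2), this yields

$$\kappa\|h_S\|_1\le\sum_{k\in S}|g_k||h_k|=\sum_{l\in A_j\setminus S}g_lh_l\le\kappa\|h_{A_j\setminus S}\|_1.$$

If $\kappa=0$, this display forces $g=0$. So $\kappa>0$, and the weak null space property follows.

That property implies $\|(u+h)_{A_j}\|_1\ge\|u_{A_j}\|_1$ for all $h\in\ker X$ whenever $u_{A_j}$ is $s$-sparse. Lemma 10 now gives (7).

For the converse, let $h\in\ker X$ be nonzero and let every $\beta_{A_j}$ be $s$-sparse. Then $\|(\beta+h)_{A_j}\|_1\ge\|\beta_{A_j}\|_1$ for all $j$, strictly when $h_{A_j}\ne0$. Hence group ridge recovers $\beta$.

The lower bound in Corollary 6 combines $n\ge Js$ with (7). For the upper bound, take a block diagonal design whose $J$ blocks each have the null space property of order $s$ and at most $C_0s\log(em/s)$ rows. □

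### Proof of Theorem 7

Divide the columns of $X$ in group $i$ by $c_i$. Call the resulting matrix $\tilde X$ and its row space $V$, so that $\dim V\le n$.

Suppose that $\beta\in\{0,\pm1\}^d$ has more than $s/2$ nonzero entries in $A_j$ and one in every other group. Suppose also that $b$ is accessible and $\|b-\beta\|_1\le s/20$. By (2), $V$ contains a vector $v$ with

$$v_k=\frac{\|b_{A_i}\|_1}{\|b_{A_j}\|_1}\,z_k,\qquad k\in A_i,\quad 1\le i\le J.$$

Since $\sum_{i\ne j}\|b_{A_i}\|_1\le J+s/20\le s/10$, we have

$$\|v_{A_j}\|_\infty\le1,\qquad\sum_{i\ne j}\|v_{A_i}\|_\infty\le\frac{s/10}{\|\beta_{A_j}\|_1-s/20}.\tag{A.3}$$

(a) Suppose that every vector in $\mathcal B_s\cap\{0,\pm1\}^d$ is within $L_1$ distance $s/20$ of an accessible vector. Let $u$ be as in Lemma 10, with more than $s/2$ nonzero entries in $A_j$. Apply the construction above to a vector $\beta$ with $\beta_{A_j}=u_{A_j}$.

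The sum in (A.3) is at most $2/9$. Moreover,

$$v_{A_j}^\top u_{A_j}\ge v_{A_j}^\top b_{A_j}-\frac s{20}=\|b_{A_j}\|_1-\frac s{20}\ge\frac{2s}5.$$

Therefore $v^\top u\ge2s/5-2s/9=8s/45$. For every $h\in\ker\tilde X$,

$$\frac{8s}{45}\le v^\top(u+h)\le\frac{11}9\max_i\|(u+h)_{A_i}\|_1.$$

Thus $\|u\|_{\tilde X}\ge8s/55>s/7$. Lemma 10, applied to $\tilde X$, gives (7).

(b) Call a sign vector on $S_j$ *approximable* if the corresponding $\beta$ is within $L_1$ distance $s/20$ of an accessible vector. Call group $j$ *rich* if it has at least $2^{0.95s}$ approximable sign vectors, and let $K$ be the number of rich groups. The probability in the theorem is at most $K/J+2^{-s/20}$. It suffices to prove $Ks\le20n$, and we may assume $K\ge1$.

Choose one approximable sign vector in each rich group. With $N=Ks$, there are at least $2^{0.95N}$ such choices. For one choice, let $v^j\in V$ be the vector constructed above for group $j$, and put $v=\sum_jv^j$.

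A coordinate of $S_j$ at which $b$ does not have the sign of $\beta$ contributes at least one to $\|b-\beta\|_1$. So $v^j$ equals the chosen sign vector at all but at most $s/20$ coordinates of $S_j$.

Next, (A.3) gives

$$\sum_i\sum_{j\ne i}\|v^j_{A_i}\|_\infty\le\frac{2K}{19}.$$

At most $2K/19$ groups $i$ have an inner sum of one or more. In every other rich group, adding the vectors $v^j$ with $j\neq i$ cannot change the sign of an entry equal to $\pm1$.

Record for each of the $N$ coordinates whether $v_k>0$. This pattern differs from the chosen signs in at most $(2/19+1/20)N<0.16N$ places.

No $n+1$ coordinates can display all patterns as $v$ ranges over $V$. Indeed, they satisfy a relation $\sum_ka_kv_k=0$ with some $a_k>0$, which excludes the pattern in which $v_k>0$ exactly when $a_k>0$. By Sauer's lemma [11], there are at most $\sum_{i\le n}\binom Ni$ patterns in total.

Let $\mathsf H$ be the binary entropy function, so that $\sum_{i\le\alpha N}\binom Ni\le2^{N\mathsf H(\alpha)}$ for $\alpha\le1/2$. If $n\le N/20$, counting the patterns and their Hamming neighborhoods gives

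$$2^{0.95N}\le2^{N\mathsf H(0.05)}\,2^{N\mathsf H(0.16)}<2^{0.93N},$$

which is impossible. Hence $Ks<20n$. □
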